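# Consensus of Hybrid Multi-agent Systems via a Maximum Principle for Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the three consensus criteria of Zheng, Ma and Wang for networks of first-order continuous-time and discrete-time agents. Under their bounds on the sampling period, two sampled protocols on a fixed directed graph reach consensus exactly when the graph has a directed spanning tree. A gossip protocol with independent, identically distributed edge choices reaches consensus in mean exactly when its undirected graph is connected. In all three cases, sufficiency comes from a single one-step inequality. It shows that the largest limiting distance between two agents equals the distance from a root to itself. No spectral theory or contraction estimate is used. The consensus states are also recovered.

**Index Terms:** Consensus, hybrid multi-agent system, gossip, maximum principle.

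## I. Introduction

Consensus is the basic task of multi-agent coordination: agents that see only their neighbours must come to share one value. For linear averaging rules, the outcome is usually decided by the communication graph. The main work in a proof is to turn the existence of paths into convergence of states.

Several methods are available for this step. Ren and Beard [2] related spanning trees to the eigenvalues of a stochastic matrix, and the eigenvalues to the convergence of its powers. Boyd et al. [3] analysed average-preserving gossip through the mean square error. Tahbaz-Salehi and Jadbabaie [4] used ergodicity and Perron–Frobenius theory to characterize consensus for independent, identically distributed (i.i.d.) stochastic matrices with positive diagonals.

The simplest earlier method known to us goes back to Markov [5]. One constructs a product of update matrices with a positive column, proves that it contracts the range of the states, and shows that it recurs. Chevalier et al. [6] gave a concise version for random switching. Paz et al. [7] recently used related estimates over time intervals to treat synchronous and gossip dynamics together.

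Zheng, Ma and Wang [1] introduced hybrid systems, in which continuous-time and discrete-time agents interact. They gave necessary and sufficient conditions for three protocols, relying on the spectral lemmas of [2]. Their gossip protocol need not preserve the average, so the argument of [3] does not apply directly.

Our objective is to prove all three theorems of [1], under the same sampling bounds, directly from a single update. The contribution has three parts. First, the convergence argument is reduced to the triangle inequality and the fact that an average can reach the maximum only if all its positively weighted terms do. Second, the same argument covers the deterministic and the random protocols. Third, for gossip it controls $\mathbb E|x_i-x_j|$, as the theorem requires, whereas the calculation in [1] controls only $|\mathbb E x_i-\mathbb E x_j|$.

The ingredients are classical. Following two indices at once is Doeblin's coupling idea [8]. The resulting weights on pairs occur in the second-moment calculations of Fagnani and Zampieri [9], Acemoglu et al. [10] and Aldous [11]. Moving a pair to the diagonal is the standard test for synchronizing automata, which was extended to stochastic matrices in [6, Theorem 5]. That is the closest earlier work, and it obtains convergence by returning to positive-column products. The discrete maximum principle is textbook material [12], and averaging inequalities are studied systematically in [13]. The statement of Lemma 1 below is also known, in spectral form [4]. What we add is its proof, which applies the maximum principle to the upper limits of the expected distances. None of the cited results is used in the proofs.

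Section II contains the key lemma and the model. Section III treats the three protocols. Section IV gives two examples, and Section V concludes.

**Notation:** We write $\mathcal I_n=\{1,\dots,n\}$. The identity matrix is $I_n$, the all-ones column vector is $\mathbf 1_n$, and $\mathbb E$ denotes expectation. The length of an interval $J$ is $|J|$. A matrix is *stochastic* if it is nonnegative and each row sums to one.

## II. Preliminaries

### A. Graph theory

Let $\mathscr A=[a_{ij}]$ be a nonnegative $n\times n$ matrix. Its graph $\mathscr G$ has vertex set $\mathcal I_n$ and an edge from $j$ to $i$ when $a_{ij}>0$. In that case $j$ is a *neighbour* of $i$. Put $d_{ii}=\sum_j a_{ij}$ and $\mathscr L=\operatorname{diag}\{d_{11},\dots,d_{nn}\}-\mathscr A$, so that $\mathscr L\mathbf 1_n=0$.

A vertex $j$ is an *ancestor* of $i$ if $j=i$ or a directed path leads from $j$ to $i$. A *root* is an ancestor of every vertex. Having a directed spanning tree is the same as having a root. For an undirected graph, it is the same as being connected.

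**Lemma 1.** *Let $W_0,W_1,\dots$ be independent copies of a random stochastic matrix $W=[w_{ij}]$, which may be constant. Suppose that*

- *the diagonal entries of $W$ are always positive;*
- *for $i\ne j$, we have $\mathbb P(w_{ij}>0)>0$ if and only if $a_{ij}>0$.*

*Let $y(k+1)=W_ky(k)$. Then $\mathbb E|y_i(k)-y_j(k)|\to0$ for all $i,j$ and all $y(0)\in\mathbb R^n$ if and only if $\mathscr G$ has a directed spanning tree.*

*Proof.* **(Sufficiency)** Averaging keeps every state between the smallest and largest initial values. Hence the numbers

$$\delta_{ij}=\limsup_{k\to\infty}\mathbb E|y_i(k)-y_j(k)|$$

are finite. Let $M$ be the largest of them. Since the rows of $W$ sum to one,

$$(Wy)_i-(Wy)_j=\sum_{\alpha,\beta}w_{i\alpha}w_{j\beta}\,(y_\alpha-y_\beta).$$

Apply this to $W_k$ and $y(k)$, which are independent. Taking absolute values, expectations and upper limits gives

$$\delta_{ij}\le\sum_{\alpha,\beta}\mathbb E(w_{i\alpha}w_{j\beta})\,\delta_{\alpha\beta}.\tag{1}$$

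The weights in (1) are nonnegative and sum to one. Thus, if $\delta_{ij}=M$, every $\delta_{\alpha\beta}$ with positive weight equals $M$. In particular, $\delta_{\alpha j}=M$ for every neighbour $\alpha$ of $i$, because $w_{i\alpha}>0$ with positive probability and $w_{jj}>0$ always.

Now start from a pair with $\delta_{ij}=M$, and let $r$ be a root. Following a path from $r$ to $i$ backwards gives $\delta_{rj}=M$. Since $\delta$ is symmetric, the second index can be moved to $r$ in the same way. Therefore $M=\delta_{rr}=0$.

**(Necessity)** Let $S_i$ be the set of ancestors of $i$. It contains all neighbours of its members. So if its members start with a common value, they keep that value almost surely. If $S_i$ and $S_j$ were disjoint, starting with $1$ on $S_i$ and $0$ elsewhere would give $y_i(k)-y_j(k)=1$ for all $k$.

Hence any two vertices have a common ancestor. If $v$ is an ancestor of $1,\dots,l$, then a common ancestor of $v$ and $l+1$ is an ancestor of $1,\dots,l+1$. By induction there is a root. ∎

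### B. Hybrid multi-agent system

Fix a sampling period $h>0$ and put $t_k=kh$. Agents $1,\dots,m$ evolve in continuous time and the others in discrete time, where $0\le m\le n$. The model of [1] is

$$\begin{cases}\dot x_i(t)=u_i(t), & i\le m,\\ x_i(t_{k+1})=x_i(t_k)+u_i(t_k), & i>m,\end{cases}\tag{2}$$

with real states $x_i$ and inputs $u_i$.

**Definition 1.** System (2) reaches *consensus in mean* if, for every $x(0)\in\mathbb R^n$,

$$\lim_{k\to\infty}\mathbb E|x_i(t_k)-x_j(t_k)|=0\qquad(i,j\in\mathcal I_n)\tag{3}$$

and

$$\lim_{t\to\infty}\mathbb E|x_i(t)-x_j(t)|=0\qquad(i,j\in\mathcal I_m).\tag{4}$$

For a deterministic protocol the expectations can be dropped, and we speak simply of *consensus*. These are the two notions used in [1].

The next lemma handles the times between samples and identifies the limit.

**Lemma 2.** *Suppose that $x(t_{k+1})=W_kx(t_k)$, with $W_k$ as in Lemma 1, and that each continuous-time state is monotone on each interval $[t_k,t_{k+1}]$. Then system (2) reaches consensus in mean if and only if $\mathscr G$ has a directed spanning tree.*

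*In that case all states converge almost surely to a common value $\xi$, and $\mathbb E\xi=\nu^Tx(0)$. Here $\nu$ is nonnegative and is the unique solution of $\nu^T\mathbb EW=\nu^T$, $\mathbf 1_n^T\nu=1$.*

*Proof.* By Lemma 1, condition (3) is equivalent to the existence of a spanning tree. Assume that it holds. The intervals

$$J_k=\big[\min_i x_i(t_k),\ \max_i x_i(t_k)\big]$$

are nested, and

$$\mathbb E|J_k|\le\sum_{i,j}\mathbb E|x_i(t_k)-x_j(t_k)|\to0.$$

By monotonicity, $x_i(t)\in J_k$ for $i\le m$ and $t\in[t_k,t_{k+1}]$. This proves (4). Also, the decreasing limit of $|J_k|$ has expectation zero. So almost surely the intervals shrink to a point $\xi$, to which all states converge.

Put $P=\mathbb EW$. By independence and bounded convergence, $P^kx(0)=\mathbb Ex(t_k)\to(\mathbb E\xi)\mathbf 1_n$ for every $x(0)$. Hence $P^k\to\mathbf 1_n\nu^T$ for some $\nu$, and $\mathbb E\xi=\nu^Tx(0)$. The limit matrix is stochastic, so $\nu\ge0$ and $\mathbf 1_n^T\nu=1$. Letting $k\to\infty$ in $P^{k+1}=P^kP$ gives $\nu^TP=\nu^T$. Any solution $\mu$ of the two equations satisfies $\mu^T=\mu^TP^k\to\nu^T$, so $\mu=\nu$. ∎

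## III. Main results

In each protocol below, a continuous-time input satisfies $\dot u_i=-cu_i$ on $(t_k,t_{k+1})$ for some constant $c\ge0$. Integrating, for $0\le s\le h$,

$$x_i(t_k+s)=x_i(t_k)+g(c,s)\,u_i(t_k^+),\qquad g(c,s)=\int_0^se^{-c\tau}\,d\tau.\tag{5}$$

Thus $x_i$ is monotone between samples, as Lemma 2 requires. Moreover,

$$0<g(c,h)\le h,\qquad c\,g(c,h)=1-e^{-ch}<1.\tag{6}$$

It remains to read off $c$ and $W$ in each case.

### A. Case 1

In the first protocol, every agent uses sampled states only:

$$\begin{cases}u_i(t)=\sum_j a_{ij}\big(x_j(t_k)-x_i(t_k)\big),\quad t\in(t_k,t_{k+1}], & i\le m,\\[2pt] u_i(t_k)=h\sum_j a_{ij}\big(x_j(t_k)-x_i(t_k)\big), & i>m.\end{cases}\tag{7}$$

**Theorem 1** ([1, Theorem 1]). *Let $hd_{ii}<1$ for all $i\in\mathcal I_n$. Under protocol (7), system (2) reaches consensus if and only if $\mathscr G$ has a directed spanning tree. All states then tend to $\nu^Tx(0)$, where $\nu$ is the unique solution of $\mathscr L^T\nu=0$, $\mathbf 1_n^T\nu=1$.*

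*Proof.* Here $c=0$, so $W=I_n-h\mathscr L$. Its rows sum to one, its off-diagonal entries are $ha_{ij}$, and its diagonal entries are at least $1-hd_{ii}>0$. Lemma 2 applies, and $\nu^TW=\nu^T$ is equivalent to $\mathscr L^T\nu=0$. ∎

### B. Case 2

In the second protocol, a continuous-time agent uses the current value of its own state:

$$\begin{cases}u_i(t)=\sum_j a_{ij}\big(x_j(t_k)-x_i(t)\big),\quad t\in(t_k,t_{k+1}], & i\le m,\\[2pt] u_i(t_k)=h\sum_j a_{ij}\big(x_j(t_k)-x_i(t_k)\big), & i>m.\end{cases}\tag{8}$$

Define

$$H=\operatorname{diag}\{h_1,\dots,h_n\}=\operatorname{diag}\left\{\frac{1-e^{-d_{11}h}}{d_{11}},\dots,\frac{1-e^{-d_{mm}h}}{d_{mm}},h,\dots,h\right\}.$$

A quotient with $d_{ii}=0$ is read as $h$, so that $h_i=g(d_{ii},h)$ for all $i\le m$.

**Theorem 2** ([1, Theorem 2]). *Let $hd_{ii}<1$ for all $i>m$. Under protocol (8), system (2) reaches consensus if and only if $\mathscr G$ has a directed spanning tree. All states then tend to $\nu^Tx(0)$, where $\nu$ is the unique solution of $\mathscr L^TH\nu=0$, $\mathbf 1_n^T\nu=1$.*

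*Proof.* For $i\le m$, differentiating (8) gives $\dot u_i=-d_{ii}u_i$. By (5), $W=I_n-H\mathscr L$. Its rows sum to one, and its off-diagonal entries are $h_ia_{ij}$ with $h_i>0$. Its diagonal entries are at least $1-h_id_{ii}$. This is positive by (6) for $i\le m$ and by hypothesis for $i>m$. Lemma 2 applies, and $\nu^TW=\nu^T$ is equivalent to $\mathscr L^TH\nu=0$. ∎

### C. Case 3

The third protocol activates one edge at a time, under the following assumptions.

**(A1)** The weights are symmetric: $a_{ij}=a_{ji}$.

**(A2)** At each $t_k$, one edge $\{i,j\}$ of $\mathscr G$ with $i\ne j$ is drawn, independently of earlier draws. Each such edge has a fixed probability $p_{ij}>0$.

Agents outside the chosen edge have zero input. Each endpoint $i$, with partner $j$, uses the following input, where $t\in(t_k,t_{k+1}]$:

$$\begin{cases}u_i(t)=a_{ij}\big(x_j(t)-x_i(t)\big), & i\le m,\ j\le m,\\ u_i(t)=a_{ij}\big(x_j(t_k)-x_i(t)\big), & i\le m,\ j>m,\\ u_i(t_k)=ha_{ij}\big(x_j(t_k)-x_i(t_k)\big), & i>m.\end{cases}\tag{9}$$

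This is the i.i.d. system of [1, (18)–(19)], with the discrete-time inputs written as increments to agree with (2).

**Theorem 3** ([1, Theorem 3], with almost sure convergence added). *Assume (A1), (A2), and $ha_{ij}<1$ for all $i,j$. Under protocol (9), system (2) reaches consensus in mean if and only if $\mathscr G$ is connected. In that case all states also converge almost surely to a common value.*

*Proof.* In the first line of (9), $u_j=-u_i$, so $\dot u_i=-2a_{ij}u_i$. In the second, $\dot u_i=-a_{ij}u_i$. By (5) and (2), each endpoint of the chosen edge therefore satisfies

$$x_i(t_{k+1})=(1-\theta_{ij})\,x_i(t_k)+\theta_{ij}\,x_j(t_k),\qquad\theta_{ij}=a_{ij}\,g(c,h),$$

where $c=2a_{ij}$, $a_{ij}$ and $0$ for the three lines of (9), respectively. By (6), $0<\theta_{ij}\le ha_{ij}<1$. The other agents keep their states.

The update matrices are thus i.i.d. and stochastic, with positive diagonals. For $i\ne j$, the entry $w_{ij}$ is positive exactly when $\{i,j\}$ is drawn. This has positive probability exactly when $a_{ij}>0$. Lemma 2 completes the proof. ∎

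**Remark 1.** To obtain sufficiency in Lemma 1, the positive-column method takes four steps (see [6, Propositions 1 and 2 and Section V] for finitely many matrices):

1. Order the edges of a spanning tree and show that a corresponding product has a positive column.
2. Prove a contraction estimate for that product.
3. Show that the product almost surely occurs infinitely often.
4. Iterate the estimate and pass to expectations.

Inequality (1) and the walk to the root replace all four. The saving is greatest for gossip, since step 3 is automatic for a constant matrix. The longer method also gives an explicit convergence rate, which neither our proof nor the theorems of [1] provide.

## IV. Examples

Both examples can be checked by hand.

**Example 1.** Take the directed path $1\to2\to3$ with unit weights, $h=1/2$, protocol (7), and any $m$. Then

$$W=\begin{pmatrix}1&0&0\\ 1/2&1/2&0\\ 0&1/2&1/2\end{pmatrix}.$$

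The state $(1,0,0)^T$ is sent to $(1,1/2,0)^T$, so a single update need not reduce the range of the states. Nevertheless, the one-step inequality (1) reads

$$\delta_{12}\le\tfrac12\delta_{12},\qquad \delta_{13}\le\tfrac12(\delta_{12}+\delta_{13}),\qquad \delta_{23}\le\tfrac14(\delta_{12}+\delta_{13}+\delta_{23}),$$

and forces all three numbers to vanish.

**Example 2.** Take three discrete-time agents on a triangle with unit weights, and run protocol (9) with $p_{ij}=1/3$ and the excluded value $h=1$. Each update swaps two states, so consensus fails. Thus the strict bound in Theorem 3 cannot in general be made non-strict.

However, $\mathbb EW=\frac13\mathbf 1_3\mathbf 1_3^T$, so the expected states agree after one step. Agreement of the expected states therefore does not by itself imply (3). That inference is made without further argument in the proof of [1, Theorem 3], and is asserted for arbitrary i.i.d. stochastic matrices in the preprint [14, Corollary IV.1]. Lemma 1 avoids it by using the positive diagonal of $W$ itself, through the weight $\mathbb E(w_{i\alpha}w_{jj})$.

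## V. Conclusions

The three consensus criteria of Zheng, Ma and Wang have been proved under their original sampling bounds, together with the consensus states. The limiting expected distances satisfy an averaging inequality on pairs of agents. When the graph has a root, their maximum passes along paths to the pair formed by the root and itself, where it is zero. The hybrid dynamics enter only through one scalar integral. Independence of the updates is used to obtain (1), and it would be natural to seek an equally short argument for correlated edge choices.
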